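# Where PIKS Learns the Solution: A Lax Equivalence Theorem for Physics-Informed Kernel Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Physics-informed kernel methods (PIKS) with a fixed universal kernel are known to drive the data misfit and the PDE residual to zero, even for targets outside the native space. We determine when they also learn the solution. For the Gaussian kernel, any constant-coefficient operator and any distribution of sensors, a linear quantity of interest is learned for all smooth targets if and only if it satisfies a stability condition that does not involve the kernel. Otherwise the estimator diverges for a generic smooth target. When the sensors fill a convex subdomain, the region of convergence is an explicit convex set determined by the hyperbolic directions of the operator. Outside it, no deterministic choice of regularization and loss weights is consistent, with or without noise. For the Laplace, Helmholtz and heat operators this set is the sensor region itself, although the data determine the solution well beyond it. For Matérn kernels we identify the required smoothness of the target up to an additive constant.

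**Keywords:** physics-informed machine learning, kernel methods, misspecification, unique continuation, hyperbolicity

## 1 Introduction

A main reason to give a learning algorithm a differential equation is to predict where there are no sensors. Values of a field $u^*$ are measured in part of a domain, $\mathcal Du^*$ is known throughout, and the equation is expected to carry the information to the rest.

Bona-Pellissier et al. (2026) asked whether a model fixed in advance can learn every target from such data. For PIKS with a universal kernel, and without assuming that $u^*$ lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H$, they proved
$$\|\hat u-u^*\|_{L^2(\rho_X)}+\|\mathcal D\hat u-\mathcal Du^*\|_{L^2(\rho_Z)}\to0,\tag{1}$$
where $\rho_X$ and $\rho_Z$ are the laws of the sensors and of the collocation points. Away from the sensors, (1) says nothing about $\hat u$ itself. They close this gap for elliptic Dirichlet problems with a stability estimate.

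One might hope that stability is only a convenience. PIKS is a Tikhonov method, such methods are designed for unstable problems, and for $u^*\in\mathcal H$ it recovers whatever the data determine. We show that under misspecification stability is necessary. Our contributions are the following.

1. We prove that for the Gaussian kernel, consistency on smooth targets is equivalent to stability of the continuous problem on polynomials (Theorem 1).
2. For sensors in a subdomain, we show that the failure persists for all deterministic regularization and loss weights, including exact interpolation (Theorem 2).
3. For convex geometries, we compute the region of convergence for every constant-coefficient operator (Theorem 3). Extrapolation is possible only for hyperbolic operators.
4. We give the quantitative counterpart for Matérn kernels (Theorem 4), and show that a shrinking length-scale restores consistency (Proposition 5).

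All proofs are in the appendix.

## 2 Learning the solution from physics-informed data

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Let $\mathcal D=P(\partial)$, where $P$ is a real polynomial of degree $k\ge1$ with principal part $P_k$. We observe
$$y_i=u^*(x_i)+\epsilon_i\quad(i\le n),\qquad w_j=\mathcal Du^*(z_j)+\epsilon_j'\quad(j\le m),$$
with $m=m_n\to\infty$. The $x_i$ are drawn from an arbitrary probability measure $\rho_X$ on $\overline\Omega$, and the $z_j$ from $\rho_Z=\mathrm{Unif}(\Omega)$. All variables are independent. Each noise sequence has a fixed centered law of finite, possibly zero, variance. We write
$$Av=(v,\mathcal Dv),\qquad \|Av\|_\rho^2=\|v\|^2_{L^2(\rho_X)}+\|\mathcal Dv\|^2_{L^2(\rho_Z)}.$$

### 2.1 Quantities of interest

A quantity of interest is a continuous linear functional $\ell$ on the Fréchet space $C^\infty(\overline\Omega)$, such as a point value, a local average or a flux. We fix an integer $s_0\ge k$ such that $\ell$ and $A$ are bounded on $H^{s_0}(\Omega)$.

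An estimator *learns* $\ell$ if $\ell(\hat u_n)\to\ell(u^*)$ in probability. It *diverges* if $\ell(\hat u_n)$ is not bounded in probability. A statement holds for a *generic* target if it holds outside a meagre set, which may depend on $\ell$ and on the tuning. By Baire's theorem, such targets are dense.

### 2.2 Related settings

**Physics-informed kernels.** Doumèche et al. (2024), Brogat-Motte et al. (2026) and Doumèche (2026) quantify how a PDE accelerates learning. Their targets have the smoothness of the penalty, and errors are measured under the sampling distributions. Our question concerns misspecified targets at unsampled locations.

**Stability and convergence.** Stability estimates are the usual sufficient condition for convergence of collocation methods (Schaback, 2016). Conditional stability plays this role in unique continuation, for neural networks (Mishra and Molinaro, 2022) and finite elements (Burman et al., 2023). Deducing stability from convergence by uniform boundedness is the idea of Lax and Richtmyer (1956). Allowing polynomial growth follows the algebraic stability of Gottlieb and Orszag (1977). Those equivalence theorems concern stability of the *scheme*. The main work here is to deduce stability of the *unregularized problem*.

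**Oversmoothing.** A penalty smoother than the target is harmless in Sobolev interpolation (Narcowich et al., 2006), and in Hilbert scales under two-sided bounds on the operator (Natterer, 1984; Hofmann and Mathé, 2018). Gerth et al. (2019) discuss the role of these bounds under conditional stability. Seidman (1980) showed by example that least-squares projection can diverge.

**Runge phenomena.** Instability caused by the growth of polynomials is known for Gaussian interpolation (Platte and Driscoll, 2005) and for equispaced data (Platte et al., 2011). There it comes from the placement of the nodes. The divergence below persists with continuous, exact data.

## 3 The PIKS estimator and its schedules

Unless stated otherwise, $K(x,y)=\exp(-|x-y|^2/2\sigma^2)$ with $\sigma>0$ fixed, and $\mathcal H$ is its RKHS on $\mathbb R^d$. The estimator is
$$\hat u_n=\operatorname*{arg\,min}_{v\in\mathcal H}\ \frac1{\alpha_nn}\sum_{i=1}^n(v(x_i)-y_i)^2+\frac1{\beta_nm}\sum_{j=1}^m(\mathcal Dv(z_j)-w_j)^2+\|v\|^2_{\mathcal H}.\tag{2}$$
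A *schedule* is a deterministic sequence $(\alpha_n,\beta_n)\in[0,\infty)^2$. A zero value means that the corresponding data are interpolated. Equal values give the estimator of Bona-Pellissier et al. (2026), and unequal ones the weighted version of Brogat-Motte et al. (2026).

A schedule is *standard* if $\alpha_n=\beta_n=\lambda_n>0$ and
$$\lambda_n\to0,\qquad \lambda_n^3\min(n,m)\to\infty,\qquad \inf_n\lambda_{n+1}/\lambda_n>0.$$
For example, take $m=n$ and $\lambda_n=n^{-a}$ with $0<a<1/3$. With bounded noise, (1) then holds for every smooth target.

## 4 Theoretical analysis

### 4.1 The stability condition

Let $\mathcal P_N$ denote the polynomials of degree at most $N$.

**Definition.** The quantity $\ell$ is *algebraically stable* if
$$\Gamma_N(\ell):=\sup_{0\ne p\in\mathcal P_N}\frac{|\ell(p)|}{\|Ap\|_\rho+e^{-N}\|p\|_{L^2(\Omega)}}=O(N^b)\quad\text{for some }b\ge0.$$

This condition involves neither the kernel nor the algorithm. By Markov's inequality (Lemma A.1), it follows from any well-posedness estimate $|\ell(v)|\le C(\|v\|_{L^2(\rho_X)}+\|\mathcal Dv\|_{C^r(\overline\Omega)})$. If $\rho_X$ is uniform on a Lipschitz domain $\omega$, it also follows from
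$$|\ell(v)|\le C\big(\|v\|_{C^r(\overline\omega)}+\|\mathcal Dv\|_{C^r(\overline\Omega)}\big),\qquad v\in C^\infty(\overline\Omega),\tag{3}$$
which is continuous dependence in the sense of Hadamard.

### 4.2 Main result

**Theorem 1 (Equivalence).** *Consider any $\mathcal D$, $\rho_X$ and $\ell$ as above, and any standard schedule.*

*(a) If $\Gamma_N(\ell)=O(N^b)$, then PIKS learns $\ell$ for every $u^*\in H^s(\Omega)$, where $s>s_0+2b$ is an integer.*

*(b) If $\ell$ is not algebraically stable, then PIKS diverges for a generic $u^*\in C^\infty(\overline\Omega)$.*

*In particular, PIKS learns $\ell$ for all smooth targets if and only if $\ell$ is algebraically stable.*

The mechanism behind (b) is as follows. The bias is a distribution $\nu_\lambda$ supported in $\overline\Omega$, and consistency forces these distributions to be bounded. The representer $g_\lambda=K*\nu_\lambda$ nearly solves $\mathcal Dg=0$ in $\Omega$. But $\mathcal D$ commutes with $K$ and cannot nearly annihilate a localized function, so $g_\lambda$ must be very small. This gives a differential inequality in $\lambda$, which integrates to a stability estimate.

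### 4.3 Data in a subdomain: arbitrary schedules

Theorem 1 leaves open whether another balance between data, physics and regularization could succeed. The next result settles this for interior sensors.

**Theorem 2.** *Let $\rho_X=\mathrm{Unif}(\omega)$ for a Lipschitz domain $\omega$ with $\overline\omega\subset\Omega$, and let $\log m\asymp\log n$.*

*(a) If $\Gamma_N(\ell)/N^b\to\infty$ for every $b$, then no schedule learns $\ell$ for all smooth targets. Every schedule with $\min(\alpha_n,\beta_n)\to0$ diverges for a generic smooth target.*

*(b) Otherwise, some schedule learns $\ell$ for all smooth targets.*

Part (a) includes noiseless symmetric collocation ($\alpha_n=\beta_n=0$). It also includes the Gaussian process posterior mean with any prescribed noise variances.

### 4.4 The region of convergence

A vector $\eta\in\mathbb R^d$ is a *hyperbolic direction* (Gårding, 1951) if $P_k(\eta)\ne0$ and there is $t_0$ such that $P(t\eta+i\xi)\ne0$ for all $\xi\in\mathbb R^d$ and $t\ge t_0$. For a nonempty bounded open convex set $\omega$, let $h_\omega(\eta)=\sup_{x\in\omega}x\cdot\eta$. We define its *hyperbolic hull* by
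$$\omega^{\mathcal D}=\{x\in\mathbb R^d:\ x\cdot\eta<h_\omega(\eta)\ \text{ for every non-hyperbolic unit vector }\eta\}.$$
This is an open convex set containing $\omega$.

**Theorem 3.** *In the setting of Theorem 2, let $\omega$ and $\Omega$ be convex, and let $x_0\in\Omega$.*

*(a) If $x_0\in\omega^{\mathcal D}$, then (3) holds for $\ell(v)=v(x_0)$, and every standard schedule learns $u^*(x_0)$ for all smooth targets.*

*(b) If $x_0\notin\overline{\omega^{\mathcal D}}$, then no schedule learns $u^*(x_0)$ for all smooth targets.*

*(c) Let $\min(\alpha_n,\beta_n)\to0$. For a generic smooth target, $\|\hat u_n\|_{L^1(U)}$ is unbounded in probability for every nonempty open $U\subset\Omega\setminus\overline{\omega^{\mathcal D}}$.*

Thus, off the null set $\partial\omega^{\mathcal D}$, consistency at a point is equivalent to Hadamard's condition (3).

By Holmgren's theorem (Hörmander, 1983, Theorem 8.6.8), the data determine $u^*$ on the hull defined in the same way using only the *characteristic* directions, $P_k(\eta)=0$. Between the two hulls, the solution is identifiable and PIKS diverges.

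**Example.** Write points as $(t,x)$ and let $\omega=\{|t|<T,\ |x|<r\}$. All sets below are intersected with $\Omega$.

| Operator | The data determine $u^*$ on | PIKS learns $u^*$ on |
|---|---|---|
| Laplace, Helmholtz | $\Omega$ | $\omega$ |
| Heat | $\lvert t\rvert<T$ | $\omega$ |
| Wave, two or more space dimensions | $\lvert t\rvert+\lvert x\rvert<T+r$ | $\lvert t\rvert+\lvert x\rvert<T+r$ and $\lvert x\rvert<r$ |
| Wave, one space dimension | $\lvert t\rvert+\lvert x\rvert<T+r$ | the same set |
| Convection, $\partial_t+b\cdot\nabla_x$ | $\omega+\mathbb R(1,b)$ | the same set |

The last two rows are the evolution equations in the experiments of Bona-Pellissier et al. (2026). For them the two hulls coincide.

**Remark.** For standard schedules, divergence needs no assumption on $\rho_X$ and no convexity of $\Omega$. If $\mathcal D$ has no hyperbolic direction, Theorem 1 and Proposition D.1 give generic divergence at each point outside the convex hull of $\operatorname{supp}\rho_X$.

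### 4.5 Rougher kernels

Consider now the Matérn kernel with Fourier transform $(1+|\xi|^2)^{-\tau}$, where $\tau>\max(s_0,k+d/2)$. Its RKHS is $H^\tau(\mathbb R^d)$. Let $\theta$ be the supremum of the exponents $\vartheta\in[0,1]$ for which there is a conditional stability estimate
$$|\ell(v)|\le C\|Av\|_\rho^{\vartheta}\,\|v\|_{H^\tau(\Omega)}^{1-\vartheta},\qquad v\in H^\tau(\Omega).\tag{4}$$

**Theorem 4.** *Use this kernel with a standard schedule, and let $s_0\le s<\tau$.*

*(a) If $s>(1-\theta)\tau+\theta s_0$, then PIKS learns $\ell$ for every $u^*\in H^s(\Omega)$.*

*(b) If $s<(1-\theta)\tau-k$, then PIKS diverges for a generic $u^*\in H^s(\Omega)$.*

Up to an additive constant independent of $\tau$, the target may therefore lack the fraction $\theta$ of the kernel's smoothness, and no more. Part (a) is a routine interpolation argument; the new statement is (b).

For instance, take $\mathcal D=\Delta$ on the unit disc, with sensors uniform on $\{|x|<r\}$. For $|x_0|>r$, harmonic polynomials show that $\theta\le\log|x_0|/\log r$. Hence for $\tau>4$, PIKS diverges for a generic $H^2$ target at each point with $|x_0|>r^{1-4/\tau}$.

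The failure in Theorem 3 comes from fixing the kernel, as the following simple result shows.

**Proposition 5.** *Let $\rho_X=\mathrm{Unif}(\omega)$ with $\omega\subset\Omega$ open. Assume that $0$ is the only solution of $\mathcal Dv=0$ in $L^2(\Omega)$ vanishing on $\omega$, as holds for elliptic $\mathcal D$. Put $\underline n=\min(n,m)$. Use the kernel $(2\pi\sigma_n^2)^{-d/2}e^{-|x-y|^2/2\sigma_n^2}$ with $\sigma_n=\underline n^{-1/(4d+8k)}$, and take $\alpha_n=\beta_n=1/\log\underline n$. Then $\|\hat u_n-u^*\|_{L^2(\Omega)}\to0$ in probability for every $u^*\in H^s(\Omega)$, $s>k$.*

## 5 Conclusions

With a fixed Gaussian kernel, PIKS learns exactly the algebraically stable quantities on smooth targets. In convex geometries, the equation carries information beyond the sensors only along hyperbolic directions. Ill-posed problems call for a rougher kernel or a shrinking length-scale.

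The results have limits. They are asymptotic, and the polynomial degrees in the proofs grow only like a power of $\log(1/\lambda)$, so divergence may set in slowly. Generic targets have a general smooth source $\mathcal Du^*$, and we make no divergence claim for the subclass $\mathcal Du^*=0$. Tuning that depends on the observed values, variable coefficients and nonlinear equations remain open.

## Appendix A. Notation and RKHS basics

Constants $C,c>0$ may change from line to line. They may depend on the problem, on fixed smoothness indices and on a fixed bound $M$, but never on $N,n,\lambda,\alpha,\beta$. Degrees are at least $2$, so $N^C$ absorbs constants. After a dilation, $\sigma=1$. We write $\|\cdot\|_O$ for the $L^2(O)$ norm and $\mathcal D^t=P(-\partial)$.

The norm of the dual of $H^s(\Omega)$ is $\|\cdot\|_{-s}$. An element $\nu$ of this dual is a distribution on $\mathbb R^d$ supported in $\overline\Omega$. Its representer $K\nu=K*\nu\in\mathcal H$ satisfies $\nu(v)=\langle K\nu,v\rangle_{\mathcal H}$ for $v\in\mathcal H$.

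**Lemma A.1.** *Let $O$ be a bounded Lipschitz open set, $j,s\in\mathbb N$ and $p\in\mathcal P_N$. Then*
$$\|p\|_{C^j(\overline O)}\le N^C\sup\Big\{\int p\varphi:\ \varphi\in C_c^\infty(O),\ \|\varphi\|_{H^s}\le1\Big\}\le N^C\|p\|_O.$$
*Moreover, the coefficients of $p$ are at most $e^{CN}\|p\|_O$ in absolute value.*

*Proof.* Each point of $\overline O$ is the vertex of a convex cone of fixed shape whose interior lies in $O$. Markov's inequality (F1) on these cones gives $\|p\|_{C^j}\le CN^{2j}\|p\|_\infty$. It also shows that $|p|\ge\|p\|_\infty/2$ on some ball of radius $cN^{-2}$ in $O$. Test against a bump on this ball. For the coefficients, expand $p$ in tensor Legendre polynomials on a cube inside $O$. ∎

**Lemma A.2.** *Fix $j\in\mathbb N$ and $B>0$.*

*(a) For $v\in\mathcal H$ there is $p\in\mathcal P_N$ with $\|v-p\|_{C^j(\overline\Omega)}\le Ce^{-BN}\|v\|_{\mathcal H}$.*

*(b) For $p\in\mathcal P_N$ there is $v\in\mathcal H$ with $\|v-p\|_{C^j(\overline\Omega)}\le Ce^{-N}\|p\|_\Omega$ and $\|v\|_{\mathcal H}\le Ce^{N^2}\|p\|_\Omega$.*

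*Proof.* The functions $x^\gamma e^{-|x|^2/2}/\sqrt{\gamma!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). Hence $v$ is entire and $|v(z)|\le e^{|z|^2}\|v\|_{\mathcal H}$. Cauchy's estimates on a large fixed polydisc give (a) for the Taylor polynomial.

For (b), let $t_N$ be the Taylor polynomial of degree $N$ of $e^{|x|^2/2}$, and put $v=e^{-|x|^2/2}t_Np$. The Taylor error is $O(e^{-2N})$ in $C^j(\overline\Omega)$, so Lemma A.1 gives the first bound. The polynomial $t_Np$ has degree at most $2N$ and coefficients at most $e^{CN}\|p\|_\Omega$. Therefore $\|v\|_{\mathcal H}\le e^{CN\log N}\|p\|_\Omega$. ∎

The next lemma is the key estimate.

**Lemma A.3.** *If $\|\nu\|_{-s}\le M$ and $g=K\nu$, then for every $N\ge2$,*
$$\|g\|^2_{\mathcal H}\le N^C\|\mathcal Dg\|_\Omega+Ce^{-N}.$$

*Proof.* Write $e^{-|x|^2/2}=\phi*\phi$ with $\phi=c_de^{-|x|^2}$, and let $f=\phi*\nu$. Since $\mathcal D$ commutes with convolutions,
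$$\|f\|^2_{\mathbb R^d}=\nu(g)=\|g\|^2_{\mathcal H},\qquad \|\mathcal Df\|^2_{\mathbb R^d}=\nu(\mathcal D^t\mathcal Dg)\le C\|\mathcal Dg\|_{H^{s+k}(\Omega)}.$$
Because $\nu$ is bounded and supported in $\overline\Omega$, the function $f$ and its derivatives up to order $k$ are bounded by $Ce^{-c|x|^2}$. Let $\chi\in C_c^\infty$ equal $1$ on the unit ball. Applying Hörmander's inequality (F3) to $\chi(\cdot/N)f$ gives
$$\|f\|_{\mathbb R^d}\le CN^k\|\mathcal Df\|_{\mathbb R^d}+Ce^{-N}.$$
Finally, $\|g\|_{\mathcal H}\le C$. Approximating $g$ by Lemma A.2(a) and using Lemma A.1 yields $\|\mathcal Dg\|_{H^{s+k}(\Omega)}\le N^C(\|\mathcal Dg\|_\Omega+e^{-2N})$. Combining these estimates proves the claim. ∎

## Appendix B. The equivalence theorem

### B.1 Error decomposition

This subsection applies to any kernel with $|v(x)|,|\mathcal Dv(x)|\le\kappa\|v\|_{\mathcal H}$ on $\overline\Omega$, where $\kappa\ge1$. Let $A^*$ be the adjoint of $A$ on $\mathcal H$, and let $\Sigma=A^*A$ on $\mathcal H$. For $u\in H^{s_0}(\Omega)$ and $0<\lambda\le1$, put
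$$u_\lambda=\operatorname*{arg\,min}_{v\in\mathcal H}\ \|A(v-u)\|_\rho^2+\lambda\|v\|^2_{\mathcal H}=(\Sigma+\lambda)^{-1}\xi,\qquad \xi=A^*(Au).$$

Let $\hat\Sigma,\hat\xi$ be the empirical versions for the target $u$, and take $\alpha_n=\beta_n=\lambda$. As in Bona-Pellissier et al. (2026),
$$\hat u_n-u_\lambda=(\hat\Sigma+\lambda)^{-1}\big[\hat\xi-\xi+(\Sigma-\hat\Sigma)u_\lambda\big].$$
We have $\mathbb E\|\hat\xi-\xi\|^2\le C\kappa^2/\min(n,m)$ and $\mathbb E\|\hat\Sigma-\Sigma\|^2_{HS}\le2\kappa^4/\min(n,m)$. Also $\|u_\lambda\|_{\mathcal H}\le\lambda^{-1/2}\|Au\|_\rho$. Hence
$$\|\hat u_n-u_\lambda\|_{\mathcal H}=O_{\mathbb P}\big(\kappa^2\lambda^{-3/2}\min(n,m)^{-1/2}\big).\tag{5}$$

For a standard schedule, it thus suffices to study the bias $\nu_\lambda(u)=\ell(u)-\ell(u_\lambda)$. This is a bounded functional on $H^{s_0}(\Omega)$, with representer $g_\lambda=K\nu_\lambda=\lambda(\Sigma+\lambda)^{-1}K\ell$. Define
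$$\Phi(\lambda)^2=1+\langle K\ell,(\Sigma+\lambda)^{-1}K\ell\rangle_{\mathcal H}.$$
By the spectral theorem, $\Phi$ is nonincreasing, $\|g_\lambda\|_{\mathcal H}$ is nondecreasing, and
$$-(\Phi^2)'(\lambda)=\lambda^{-2}\|g_\lambda\|^2_{\mathcal H},\qquad \|Ag_\lambda\|_\rho\le\lambda\Phi(\lambda).\tag{6}$$
By Cauchy–Schwarz,
$$|\ell(v)|\le\Phi(\lambda)\big(\|Av\|_\rho+\sqrt\lambda\,\|v\|_{\mathcal H}\big),\qquad v\in\mathcal H.\tag{7}$$

### B.2 Proof of Theorem 1(a)

Let $\lambda$ be small, $N=\lceil\log(1/\lambda)\rceil$ and $\varepsilon=N^{-(s-s_0)/2}$. We show that, for any $\ell$,
$$|\nu_\lambda(u)|\le C\,(1+\Gamma_N(\ell))\,\varepsilon\,\|u\|_{H^s(\Omega)}.\tag{8}$$
Together with (5), this proves (a).

Let $\|u\|_{H^s}=1$ and $L=\lfloor\sqrt N/2\rfloor$. By (F2) and Lemma A.2(b), there are $p_0\in\mathcal P_L$ and $v\in\mathcal H$, both within $C\varepsilon$ of $u$ in $H^{s_0}$, with $\|v\|_{\mathcal H}\le Ce^{N/4}$. Comparing the minimizer $u_\lambda$ with $v$ gives
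$$\|A(u_\lambda-u)\|_\rho\le C\varepsilon,\qquad \|u_\lambda\|_{\mathcal H}\le Ce^{N/2}.$$
Lemma A.2(a) then gives $p\in\mathcal P_N$ with $\|u_\lambda-p\|_{H^{s_0}}\le Ce^{-N/2}$. It follows that
$$\|A(p-p_0)\|_\rho+e^{-N}\|p-p_0\|_\Omega\le C\varepsilon.$$
So $|\ell(p-p_0)|\le C\Gamma_N(\ell)\varepsilon$, and (8) follows. ∎

### B.3 Proof of Theorem 1(b)

Suppose that $\ell(\hat u_n)$ is bounded in probability on a non-meagre set of smooth targets. By (5), $\sup_n|\nu_{\lambda_n}(u)|<\infty$ on this set. The Banach–Steinhaus theorem gives $s$ and $M$ with $\|\nu_{\lambda_n}\|_{-s}\le M$ for all $n$.

Given a small $\lambda$, let $n$ be the largest index with $\lambda_n\ge\lambda$. Then $\lambda_n\le C\lambda$, because the schedule is standard. Monotonicity, (6) and Lemma A.3 with $N=\lceil\log(1/\lambda)\rceil$ give
$$\|g_\lambda\|^2_{\mathcal H}\le\|g_{\lambda_n}\|^2_{\mathcal H}\le N^C\lambda_n\Phi(\lambda_n)+C\lambda\le N^C\lambda\Phi(\lambda).$$
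By (6) again, $-\Phi'(\lambda)\le\lambda^{-1}\log^C(1/\lambda)$. Integrating, $\Phi(\lambda)\le\log^C(1/\lambda)$ for small $\lambda$.

Now let $N$ be large and $p\in\mathcal P_N$. Take $v$ from Lemma A.2(b) and apply (7) with $\lambda=e^{-4N^2}$. This gives
$$|\ell(p)|\le N^C\big(\|Ap\|_\rho+e^{-N}\|p\|_\Omega\big),$$
so $\ell$ is algebraically stable. ∎

## Appendix C. Arbitrary schedules

We work in the setting of Theorem 2, with an integer $s>\max(s_0,k+d/2)$. For $F,G\in\mathcal P_N$, define
$$T_{F,G}(u)=\int Fu\,d\rho_X+\int G\,\mathcal Du\,d\rho_Z.$$
Let $\hat T_{F,G}$ be the same expression with the empirical measures.

### C.1 The two loss terms cannot cancel

**Lemma C.1.** *If $F\in\mathcal P_N$ and $G=t\mathcal DF$ with $t>0$, then $\|F\|_\omega+\|G\|_\Omega\le N^C\|T_{F,G}\|_{-s}$. The constant does not depend on $t$.*

*Proof.* Absorb the volumes of $\omega$ and $\Omega$ into $F$, $G$ and $t$. By homogeneity, we may assume that $T(u)=\int_\omega Fu+\int_\Omega G\,\mathcal Du$ has norm at most $1$.

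As a distribution, $T$ equals $F+\mathcal D^tG$ in $\omega$ and $\mathcal D^tG$ in $\Omega\setminus\overline\omega$. By Lemma A.1, each of these polynomials has $C^{2k}$ norm at most $N^C$ on the closure of its set. Both closures contain $\partial\omega$. Subtracting,
$$|\partial^\gamma F|\le N^C\ \text{ on }\partial\omega,\qquad|\gamma|\le2k.$$
Green's formula therefore gives, for smooth $\psi$,
$$\Big|\int_\omega F\,\mathcal D^t\psi-\int_\omega\psi\,\mathcal DF\Big|\le N^C\max_{|\gamma|<k}\sup_{\partial\omega}|\partial^\gamma\psi|.\tag{9}$$
Taking $\psi=G$ and using $\|F+\mathcal D^tG\|_\omega\le N^C$, we obtain
$$\|F\|_\omega^2+t\|\mathcal DF\|^2_\omega\le N^C(\|F\|_\omega+t).\tag{10}$$

Next, for $\varphi\in C_c^\infty(\omega)$, use (F4) to solve $\mathcal D^t\psi=\varphi$ with $\|\psi\|_{C^k(\overline\Omega)}\le C\|\varphi\|_{H^r}$. Then (9) and Lemma A.1 give
$$\|F\|_\omega\le N^C(1+\|\mathcal DF\|_\omega).\tag{11}$$
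If $t\le1$, (10) gives $\|F\|^2_\omega\le N^C(\|F\|_\omega+1)$. If $t>1$, the same bound follows by dividing (10) by $t$ and using (11). In both cases $\|F\|_\omega\le N^C$.

Finally, for $\varphi\in C_c^\infty(\Omega)$, solve $\mathcal Du=\varphi$ with $\|u\|_{H^s(\Omega)}\le C\|\varphi\|_{H^r}$, enlarging $r$ if needed. Then
$$\Big|\int G\varphi\Big|=\Big|T(u)-\int_\omega Fu\Big|\le N^C\|\varphi\|_{H^r}.$$
Lemma A.1 gives $\|G\|_\Omega\le N^C$. ∎

### C.2 Random design

**Lemma C.2.** *There is $c_0>0$ with the following property. If $N=N_n\to\infty$ and $N\le n^{c_0}$, then with probability tending to one, for all $F,G\in\mathcal P_N$:*

*(a) $\|F\|^2_{L^2(\rho_X)}\le\frac2n\sum_iF(x_i)^2$ and $\|G\|^2_{L^2(\rho_Z)}\le\frac2m\sum_jG(z_j)^2$;*

*(b) $\|T_{F,G}\|_{-s}\le N^C\|\hat T_{F,G}\|_{-s}$.*

*Proof.* Let $J=\dim\mathcal P_N$. Let $(p_a)$ and $(q_a)$ be orthonormal bases of $\mathcal P_N$ in $L^2(\rho_X)$ and $L^2(\rho_Z)$. Their $C^1$ norms on $\overline\omega$ and $\overline\Omega$, respectively, are at most $N^C$. For small $c_0$, Chebyshev's inequality for the empirical Gram matrices gives (a).

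Write $F=\sqrt n\sum_af_ap_a$ and $G=\sqrt m\sum_af_{J+a}q_a$, with $f\in\mathbb R^{2J}$. Chebyshev's inequality in the dual of $H^s(\Omega)$, applied to each basis element, shows that with probability tending to one,
$$\|\hat T_{F,G}-T_{F,G}\|_{-s}\le N^C|f|\quad\text{for all }f.$$
So (b) will follow from the bound $|f|\le N^C\|\hat T_{F,G}\|_{-s}$, which we now prove.

Fix a unit vector $e$ with $P_k(e)\ne0$. For large $R$, put $u_l(x)=\cos(lR\,e\cdot x)$, $1\le l\le2J$. Then $\mathcal Du_l=r_l\cos(lR\,e\cdot x+\theta_l)$ with $r_l=|P(ilRe)|\ge1$. Define a $2J\times2J$ matrix by $(\mathbf Mf)_l=\hat T_{F,G}(u_l)$. Its two independent blocks have entries
$$n^{-1/2}\sum_ip_a(x_i)u_l(x_i),\qquad m^{-1/2}\sum_jq_a(z_j)\mathcal Du_l(z_j).$$

Consider the random vectors $(p_a(x_1)u_l(x_1))_{a,l}$ and $(q_a(z_1)\mathcal Du_l(z_1)/r_l)_{a,l}$. One integration by parts in the direction $e$ shows that their covariance matrices differ entrywise from $\frac12I$ by at most $N^C/R$. Take $R$ to be a sufficiently large power of $N$. Since $r_l\ge1$, the entries of $\mathbf M$ then have joint covariance $\succeq\frac14I$. The summands are bounded by $N^C$.

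By (F5), $\mathbf M$ can be coupled with a Gaussian matrix $\mathbf G$ of the same mean and covariance, so that
$$\mathbb E\|\mathbf M-\mathbf G\|^2\le N^C\log^2n/\min(n,m).$$
In law, $\mathbf G$ is the sum of a matrix with i.i.d. $\mathcal N(0,1/4)$ entries and an independent matrix. By (F6), its least singular value is at least $1/J$ with probability tending to one. For small $c_0$, that of $\mathbf M$ is therefore at least $1/(2J)$ with probability tending to one. Since $\|u_l\|_{H^s}\le N^C$, we get $|f|\le2J|\mathbf Mf|\le N^C\|\hat T_{F,G}\|_{-s}$. ∎

The next lemma combines the classical arguments of Banach–Steinhaus and Minlos.

**Lemma C.3.** *Let $\nu_n$ be random bounded functionals on a fixed space $H^{r_0}(\Omega)$. Suppose that $\nu_n(u)$ is bounded in probability for every $u$ in a non-meagre subset of $C^\infty(\overline\Omega)$. Then there are $s$ and $M$ with $\mathbb P(\|\nu_n\|_{-s}\le M)\ge1/2$ for all $n$.*

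*Proof.* The sets $\{u:\sup_n\mathbb P(|\nu_n(u)|>j)\le0.01\}$, $j\in\mathbb N$, are closed by Fatou's lemma. One of them therefore has an interior point. Taking differences, we find $r\ge r_0$ and $\delta>0$ such that $\mathbb P(|\nu_n(u)|>2j)\le0.02$ whenever $\|u\|_{H^r}<\delta$. By density this extends to $u\in H^r(\Omega)$.

Let $s>r+d/2$, so that the embedding $H^s\subset H^r$ is Hilbert–Schmidt. Put $U=t\sum_i\zeta_ie_i$, where $(e_i)$ is an orthonormal basis of $H^s$ and the $\zeta_i$ are independent standard Gaussians, independent of $\nu_n$. Choose $t>0$ with $\mathbb P(\|U\|_{H^r}\ge\delta)\le0.01$. Then $\mathbb P(|\nu_n(U)|>2j)\le0.03$.

Given $\nu_n$, the variable $\nu_n(U)$ is centered Gaussian with standard deviation $t\|\nu_n\|_{-s}$. Its modulus exceeds this value with probability above $0.3$. Hence $\mathbb P(t\|\nu_n\|_{-s}>2j)\le0.1$. ∎

### C.3 Proof of Theorem 2

For (b), take degrees $N_j\to\infty$ with $\Gamma_{N_j}\le CN_j^b$. Put $\alpha_n=\beta_n=e^{-N_{j(n)}}$, where $j(n)\to\infty$ slowly enough for (5) to tend to zero. Then apply (8).

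For (a), we drop the index $n$ from the weights. The representer theorem gives $\ell(\hat u_n)=\sum_ia_iy_i+\sum_jb_jw_j$, with coefficients that do not depend on the observed values. Put
$$\hat T(u)=\sum_ia_iu(x_i)+\sum_jb_j\mathcal Du(z_j),\qquad\hat\nu_n=\ell-\hat T,\qquad g=K\hat\nu_n.$$
The linear system defining $(a,b)$ reads
$$g(x_i)=n\alpha a_i,\qquad\mathcal Dg(z_j)=m\beta b_j.\tag{12}$$
This also covers zero weights: the points are almost surely distinct, so the Gram matrix is invertible. From (12), $\ell(g)=\|g\|^2_{\mathcal H}+n\alpha|a|^2+m\beta|b|^2$. Therefore
$$\|g\|_{\mathcal H}\le C,\qquad\frac1n\sum_ig(x_i)^2\le C\alpha,\qquad\frac1m\sum_j\mathcal Dg(z_j)^2\le C\beta.\tag{13}$$
The error $\ell(u^*)-\ell(\hat u_n)$ equals $\hat\nu_n(u^*)$ plus a noise term that does not depend on $u^*$.

Suppose first that $\min(\alpha,\beta)$ is bounded below along a subsequence. Let $\hat\Sigma_X,\hat\Sigma_Z$ be the two empirical covariance operators. Along that subsequence,
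$$\hat\nu_n(K\ell)=\big\langle K\ell,(I+\hat\Sigma_X/\alpha+\hat\Sigma_Z/\beta)^{-1}K\ell\big\rangle_{\mathcal H}\ge c>0.$$
So $\ell$ is not learned for both of the targets $0$ and $K\ell$.

It remains to treat $\lambda_n:=\min(\alpha,\beta)\to0$. Suppose that $\ell(\hat u_n)$ is bounded in probability on a non-meagre set of targets. Subtracting one of these targets removes the noise term. Lemma C.3 then gives $s$ and $M$ with $\mathbb P(\|\hat\nu_n\|_{-s}\le M)\ge1/2$, and we may enlarge $s$. Put
$$N=\min\big(\lfloor\log(1/\lambda_n)\rfloor,\ \lfloor n^{c_0}\rfloor\big)\to\infty.$$
With probability tending to one, the $n+m$ points are at mutual distance at least $(n+m)^{-3}$. For each large $n$, we can thus fix a design that has this separation, satisfies Lemma C.2, and has $\|\hat\nu_n\|_{-s}\le M$. In particular $\|\hat T\|_{-s}\le C$. By Lemma A.2(a), choose $p\in\mathcal P_N$ with $\|g-p\|_{C^k(\overline\Omega)}\le Ce^{-2N}$.

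*Step 1: $\|g\|_{\mathcal H}\le Ce^{-cN}$.* If $\beta\le e^{-N}$, then (13) and Lemma C.2(a), applied to $\mathcal Dp$, give $\|\mathcal Dg\|_\Omega\le Ce^{-N/2}$. Lemma A.3 concludes.

Otherwise $\alpha\le e^{-N}$, and in the same way $\|g\|_\omega\le Ce^{-N/2}$. By Lemma A.1, there is $C_1$ with $\|q\|_{H^s(\Omega)}\le e^{C_1L}\|q\|_\omega$ for all $q\in\mathcal P_L$. Approximate $g$ in degree $L=\lfloor N/(4C_1)\rfloor$, using Lemma A.2(a) with $B=C_1+1$. This gives
$$\|g\|_{H^s(\Omega)}\le Ce^{C_1L}\big(e^{-N/2}+e^{-(C_1+1)L}\big)\le Ce^{-cN}.$$
The claim follows from $\|g\|^2_{\mathcal H}=\hat\nu_n(g)\le M\|g\|_{H^s(\Omega)}$.

*Step 2: $\sum_i|a_i|+\sum_j|b_j|\le N^C$.* Suppose that $N=\lfloor n^{c_0}\rfloor$. By separation, each coefficient equals $\hat T(u)$ for some $u$ supported near a single point, with $\|u\|_{H^s}\le n^C$. For $a_i$, take a bump at $x_i$. For $b_j$, take a bump equal to $1$ near $z_j$, multiplied by $(e\cdot(x-z_j))^k/(k!P_k(e))$. The claim follows because $n+m\le N^C$.

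Otherwise $\alpha,\beta\ge e^{-N-1}$. Put $F=p/\alpha$ and $G=\mathcal Dp/\beta$. By (12),
$$|na_i-F(x_i)|+|mb_j-G(z_j)|\le Ce^{-N}.$$
Hence $\|\hat T_{F,G}\|_{-s}\le C$. Lemma C.2(b) and Lemma C.1 with $t=\alpha/\beta$ give $\|F\|_\omega+\|G\|_\Omega\le N^C$. Lemma A.1 turns this into a bound on the suprema, which proves the claim.

*Step 3: conclusion.* Let $L=\lfloor N^{1/3}\rfloor$ and $q\in\mathcal P_L$, and let $v\in\mathcal H$ approximate $q$ as in Lemma A.2(b). Then
$$\ell(q)=\hat T(q)+\hat\nu_n(q-v)+\langle g,v\rangle_{\mathcal H}.$$
By Steps 1 and 2 and Lemma A.1,
$$|\ell(q)|\le N^C\|Aq\|_\rho+C\big(e^{-L}+e^{L^2-cN}\big)\|q\|_\Omega.$$
Thus $\Gamma_L(\ell)\le L^C$ along a sequence $L\to\infty$, contradicting the hypothesis. ∎

## Appendix D. The hyperbolic hull

This appendix adapts the classical tools of Gårding and Hörmander for the Cauchy problem.

### D.1 Instability outside the hull

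**Proposition D.1.** *Let $\omega$ be bounded, open and convex, with $\operatorname{supp}\rho_X\subset\overline\omega$. Let $x_0\in\Omega\setminus\overline{\omega^{\mathcal D}}$. Then $\Gamma_N(\delta_{x_0})\ge\exp(N^c)$ for large $N$. Every neighborhood of $x_0$ also contains a parallelepiped $\Pi$ such that the same holds for $\ell(v)=\int_\Pi v$.*

*Proof.* The closure of $\omega^{\mathcal D}$ is defined by the corresponding non-strict inequalities. So some non-hyperbolic unit vector $\eta_0$ has $x_0\cdot\eta_0>h_\omega(\eta_0)$. Choose short independent vectors $e_1,\dots,e_d$ with $e_j\cdot\eta_0>0$, and put $\Pi=x_0+\sum_j[0,1]e_j$. On a narrow open circular cone $\Lambda$ around $\eta_0$,
$$x_0\cdot\eta-h_\omega(\eta)\ge c|\eta|,\qquad e_j\cdot\eta\ge c|\eta|.$$

Let $V=\{\zeta\in\mathbb C^d:P(\zeta)=0,\ \operatorname{Re}\zeta\in\Lambda\}$. We claim that $|\operatorname{Re}\zeta|$ takes arbitrarily large values on $V$. If not, then $P(t\eta_0+i\xi)\ne0$ for all large $t$ and all real $\xi$. Moreover, for large $t$ the polynomials $t^{-k}P(t\,\cdot)$ have no zero on a fixed complex ball around $\eta_0$. They converge to $P_k\not\equiv0$, so $P_k(\eta_0)\ne0$ by Hurwitz's theorem. Then $\eta_0$ would be hyperbolic, a contradiction.

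The set $V$ is semialgebraic. By (F7), there is $b\ge1$ such that, for every large $t$, some $\zeta\in V$ has $|\operatorname{Re}\zeta|=t$ and $|\zeta|\le t^b$. Take $t=N^{1/(2b)}$ and $v(x)=e^{\zeta\cdot(x-x_0)}$. Then $\mathcal Dv=0$, $|v|\le e^{-ct}$ on $\overline\omega$, and $|v|\le e^{C\sqrt N}$ on $\Omega$. Also
$$v(x_0)=1,\qquad\Big|\int_\Pi v\Big|=|\Pi|\prod_j\frac{|e^{\zeta\cdot e_j}-1|}{|\zeta\cdot e_j|}\ge cN^{-d/2}.$$
Since $|\zeta|\le\sqrt N$, the Taylor polynomial of $v$ of degree $N$ is within $e^{-N}$ of $v$ in $C^k(\overline\Omega)$ for large $N$. Its real or imaginary part gives $\Gamma_N\ge cN^{-d/2}e^{ct}$ for both functionals. ∎

### D.2 Stability inside the hull

**Proposition D.2.** *Let $\omega\subset\Omega$ be convex open sets and $x_0\in\Omega\cap\omega^{\mathcal D}$. Then (3) holds for $\ell=\delta_{x_0}$.*

*Proof.* We may assume $x_0\notin\omega$. By (F8), the non-hyperbolic unit vectors form a compact set. So there is a compact convex $Q\subset\omega$ with $x_0\cdot\eta<h_Q(\eta)$ for all of them.

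The cone $\{\eta:x_0\cdot\eta>h_Q(\eta)\}$ is nonempty and convex, and consists of hyperbolic directions. It therefore lies in one component of $\{P_k\ne0\}$. Its dual cone is $\mathbb R_+(x_0-Q)$. By (F8), $\mathcal D$ has a fundamental solution $E$ supported in this dual cone. Thus $E(x_0-\cdot)$ is supported in $S_1\cup S_2$, where
$$S_1=x_0+[0,1](Q-x_0),\qquad S_2=x_0+[1,\infty)(Q-x_0).$$

By convexity, $S_1\subset\Omega$ and $S_1\cap S_2\subset Q$. Choose $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $S_1$ and to $0$ near the closed set $S_2\setminus\omega$. Then
$$v(x_0)=\big\langle E(x_0-\cdot),\ \chi\,\mathcal Dv+[\mathcal D,\chi]v\big\rangle.$$
The coefficients of the commutator are supported in $\operatorname{supp}\nabla\chi$, which meets $S_1\cup S_2$ in a compact subset of $\omega$. The second term can therefore be multiplied by a fixed cutoff supported in $\omega$ without changing the pairing. Since $E$ has finite order on compact sets, (3) follows. ∎

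### D.3 Proof of Theorem 3

Part (a) follows from Proposition D.2, Lemma A.1 and Theorem 1(a). Part (b) follows from Proposition D.1 and Theorem 2(a).

For (c), take a countable base of open subsets of $\Omega\setminus\overline{\omega^{\mathcal D}}$, and choose in each a parallelepiped $\Pi$ from Proposition D.1. By Theorem 2(a), outside a countable union of meagre sets, every sequence $\int_\Pi\hat u_n$ is unbounded in probability. ∎

## Appendix E. Rougher kernels

### E.1 Proof of Theorem 4

(a) Put $r=(s-s_0)/(\tau-s_0)$. The hypothesis says that $r>1-\theta$, so (4) holds for some $\vartheta>1-r$. Extend $u\in H^s(\Omega)$ to $\mathbb R^d$ and truncate its Fourier transform at radius $\lambda^{-1/(2\tau-2s_0)}$. The result $v$ satisfies
$$\|u-v\|_{H^{s_0}}\le C\lambda^{r/2},\qquad\|v\|_{\mathcal H}\le C\lambda^{(r-1)/2}.$$
By minimality of $u_\lambda$, we have $\|A(u_\lambda-v)\|_\rho\le C\lambda^{r/2}$ and $\|u_\lambda-v\|_{\mathcal H}\le C\lambda^{(r-1)/2}$. Then (4) gives $|\ell(u_\lambda-v)|\le C\lambda^{(r+\vartheta-1)/2}\to0$. Conclude with (5).

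(b) Suppose that divergence is not generic. As in Section B.3, $\|\nu_{\lambda_n}\|_{-s}\le M$ for all $n$. Let $\nu=\nu_{\lambda_n}$. Its representer $g=(1-\Delta)^{-\tau}\nu$ is bounded in $H^{2\tau-s}(\mathbb R^d)$, uniformly in $n$.

Since $s+k<\tau$, the number $\mu=(s+k)/(2\tau-s-k)$ lies in $(0,1)$. Use (F3), and then interpolate between $L^2(\Omega)$ and $H^{2\tau-s-k}(\Omega)$:
$$\|g\|^2_{\mathcal H}=\|\nu\|^2_{H^{-\tau}}\le C\|\mathcal D\nu\|^2_{H^{-\tau}}=C\nu(\mathcal D^t\mathcal Dg)\le C\|\mathcal Dg\|_{H^{s+k}(\Omega)}\le C\|\mathcal Dg\|_\Omega^{1-\mu}.$$
By the monotonicity argument of Section B.3, $\|g_\lambda\|^2_{\mathcal H}\le C(\lambda\Phi(\lambda))^{1-\mu}$ for all small $\lambda$. Then (6) gives $-(\Phi^{1+\mu})'\le C\lambda^{-1-\mu}$, so
$$\Phi(\lambda)\le C\lambda^{-\mu/(1+\mu)}=C\lambda^{-(s+k)/(2\tau)}.$$
Extend $v\in H^\tau(\Omega)$ to $\mathbb R^d$ and apply (7) with $\sqrt\lambda=c\|Av\|_\rho/\|v\|_{\mathcal H}$, letting $\lambda\to0$ if $Av=0$. This proves (4) with $\vartheta=1-(s+k)/\tau$. By hypothesis this exponent exceeds $\theta$, a contradiction. ∎

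### E.2 Proof of Proposition 5

Here $\|v\|^2_{\mathcal H}=(2\pi)^{-d}\int|\mathcal Fv|^2e^{\sigma_n^2|\xi|^2/2}d\xi\ge\|v\|^2_{\mathbb R^d}$, and $\kappa^2\le C\sigma_n^{-d-2k}=C\underline n^{1/4}$. By (5), it suffices to treat $u_\lambda$ with $\lambda=1/\log\underline n$.

Given $\varepsilon>0$, extend $u^*$ to $U\in H^s(\mathbb R^d)$ with $\|U\|_{\mathbb R^d}\le\|u^*\|_\Omega+\varepsilon$. Let $v$ be its Fourier truncation at radius $\sigma_n^{-1/2}$. Then
$$\|v\|_{\mathcal H}\le(1+o(1))\|U\|_{\mathbb R^d},\qquad\|A(v-u^*)\|^2_\rho\le C\sigma_n^{s-k}=o(\lambda).$$
By minimality, and since $\varepsilon$ is arbitrary, $Au_\lambda\to Au^*$ and $\limsup\|u_\lambda\|_\Omega\le\|u^*\|_\Omega$. By the uniqueness assumption, every weak limit point of $u_\lambda$ in $L^2(\Omega)$ equals $u^*$. Weak convergence and the norm bound give strong convergence. ∎

## Appendix F. Useful results

**(F1) Markov's inequality** (Wilhelmsen, 1974). On a convex body, $\|\nabla p\|_\infty\le CN^2\|p\|_\infty$ for $p\in\mathcal P_N$. The constant depends only on the width of the body.

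**(F2) Jackson's theorem**, applied after extension to a cube. For integers $s\ge s_0$ and $u\in H^s(\Omega)$, there is $p\in\mathcal P_N$ with $\|u-p\|_{H^{s_0}}\le CN^{s_0-s}\|u\|_{H^s}$.

**(F3) Hörmander's inequalities** (Hörmander, 1983, §§10.2–10.3). For $t\in\mathbb R$ and distributions $\nu$ supported in a fixed compact set, $\|\nu\|_{H^t}\le C\|\mathcal D\nu\|_{H^t}$. For smooth $f$ supported in a ball of radius $R$, $\|f\|_{\mathbb R^d}\le CR^k\|\mathcal Df\|_{\mathbb R^d}$. To see the dependence on $R$, make $x_1$ non-characteristic, take the Fourier transform in the other variables, factor $P$, and use $\|f\|\le2R\|(\partial_1-z)f\|$ for $z\in\mathbb C$.

**(F4) Malgrange–Ehrenpreis theorem** (Hörmander, 1983, Theorem 7.3.10). The operator $\mathcal D$ has a fundamental solution $E$. Hence for each $j$ there is $r$ such that $\|E*\varphi\|_{C^j(\overline\Omega)}\le C\|\varphi\|_{H^r}$ for $\varphi\in C_c^\infty(\Omega)$. The same holds for $\mathcal D^t$.

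**(F5) Gaussian coupling** (Zhai, 2018, Theorem 1.1). Let $\xi_i\in\mathbb R^q$ be i.i.d. and centered, with $|\xi_i|\le B$. Then $n^{-1/2}\sum_{i\le n}\xi_i$ is within $W_2$ distance $5\sqrt q\,B(1+\log n)/\sqrt n$ of the centered Gaussian with the same covariance.

**(F6) Least singular value** (Sankar et al., 2006, Theorem 3.3). Let a $q\times q$ matrix have independent Gaussian entries of variance $v^2$ and arbitrary means. Its least singular value is at most $t$ with probability at most $2.35\sqrt q\,t/v$.

**(F7) Tarski–Seidenberg** (Hörmander, 1983, Vol. II, Appendix A.2). Projections of semialgebraic sets and infima over semialgebraic families are semialgebraic. An unbounded semialgebraic subset of $[0,\infty)$ contains a half-line. A finite semialgebraic function on a half-line grows at most polynomially at infinity.

**(F8) Gårding's theorem** (Hörmander, 1983, §12.4 and Theorem 12.5.1). If $\eta$ is hyperbolic, its component $\Lambda$ in $\{\xi\in\mathbb R^d:P_k(\xi)\ne0\}$ is an open convex cone of hyperbolic directions. Moreover, $\mathcal D$ has a fundamental solution supported in $\{x:x\cdot\xi\ge0\text{ for all }\xi\in\Lambda\}$.
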